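\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\EXP}{\mathsf{EXP}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\nxt}{\operatorname{next}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\phi}{\varphi}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{An accuracy threshold for the parallel solution\\ of discrete Bellman equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
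\maketitle

\begin{abstract}
Parallel versions of Howard's algorithm aim to solve a discretized first order Bellman equation in few consecutive steps. We determine to which order of accuracy in the mesh size $h$ this can be guaranteed, for monotone schemes of Markov chain type with a fixed stencil. These include the upwind, Lax--Friedrichs and local semi-Lagrangian schemes. For periodic Lipschitz data, finitely many controls and a discount larger than the Lipschitz constant of the dynamics, a multilevel domain decomposition computes the discrete solution within $O(h^{1/2})$ in $O(\log^2(1/h))$ parallel steps. Our main result is that, in dimension $d\ge3$, the exponent $1/2$ cannot be improved unless $\PSPACE=\EXP$. We construct one equation, with $C^\infty$ data and two controls, such that for every scheme of the class and every $\theta>1/2$, computing a nodal value within $h^\theta$ is $\EXP$-hard in the input length $\log(1/h)$. Under the same complexity assumption, no Newton, domain decomposition or multigrid iteration whose steps take polylogarithmic parallel time converges on this equation at a mesh-independent geometric rate.
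\end{abstract}

\section{Introduction}

\emph{Howard's algorithm} \cite{H60} solves a discrete Bellman equation through a sequence of linear systems. It is a semi-smooth Newton method and converges superlinearly on each fixed grid \cite{BMZ09}. For first order Hamilton--Jacobi equations, however, the observed number of iterations often grows like $1/h$, and these iterations are performed one after the other.

Festa \cite{F14} combined the algorithm with a domain decomposition, alternating independent solves on the subdomains with a nonlinear solve on their interfaces. He asked which rate and which gain can be obtained in this way. He identified the interface problem as the bottleneck, proposed to decompose it recursively into problems of bounded size, and suggested that fast convergence might survive in the outer loop. Behind this programme there is a question that does not depend on a particular algorithm: \emph{given as many processors as one likes, can the discrete equation be solved in a number of consecutive steps that is polylogarithmic in the number $N$ of nodes?}

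In this paper we show that the answer depends on the accuracy required, and that it changes at the order of the classical discretization error. We consider monotone and consistent schemes of Markov chain type with a fixed stencil.
\begin{itemize}
\item Accuracy $O(h^{1/2})$ is reached in $O(\log^2N)$ parallel steps, for all periodic Lipschitz data with finitely many controls and a discount larger than the Lipschitz constant of the dynamics (Theorem \ref{t:up}).
\item In each dimension $d\geq3$ there is a single equation of this kind, with $C^\infty$ data and two controls, for which accuracy $h^\theta$ is $\EXP$-hard for every $\theta>1/2$ and every scheme of the class (Theorem \ref{t:low}). Unless $\PSPACE=\EXP$, this accuracy cannot be reached in polylogarithmic parallel time with polynomially many processors.
\end{itemize}
The second statement is the main one. Under the same assumption, it excludes a mesh-independent convergence factor for any iteration with steps of polylogarithmic parallel cost, whatever transmission conditions, coarse spaces or initial guesses are used (Corollary \ref{c:it}). The obstruction is created by the discretization: the viscosity solution of the same equation can be computed in parallel within any power of $h$.

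In the literature, decompositions of Bellman equations go back to Sun \cite{S93} and to Camilli, Falcone, Lanucara and Seghini \cite{CFLS94}. See \cite{CCFP12} for a decomposition adapted to the dynamics and \cite{Ho86} for multigrid. The closest complexity result is due to Papadimitriou and Tsitsiklis \cite{PT87}: solving a Markov decision process exactly is $\mathsf P$-complete, while deterministic processes can be solved fast in parallel. Their hard instances have arbitrary transition graphs and need exponentially small errors. They do not settle the case of a grid, fixed smooth coefficients and an error that is a power of $h$. A link between approximate planning and interactive proofs appears in \cite{AAKMR}. Hardness results for a fixed smooth ordinary differential equation are proved in \cite{KORZ}, and we use the device, found there and in \cite{Ko91}, of packing all instances into one function. The positive result follows the min-plus doubling of \cite{PT87}; related numerical methods are \cite{AGL08,SG22,YC06}. What we add on that side is an error and operation count for Lipschitz data.

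Our approach to the lower bound is to use the \emph{numerical viscosity} as the source of randomness of an interactive proof. A monotone scheme perturbs the trajectories by a noise of size $\sqrt h$. Smooth coefficients cannot resolve that scale, but an optimal controller can. We design a smooth running cost under which it is optimal to report the noise truthfully, and we use the reports as the challenges of a sum-check protocol. The protocol is due to Lund, Fortnow, Karloff and Nisan \cite{LFKN}, and is used here in the space-bounded, layer by layer form of \cite{FL93,GKR}. The incentive is the quadratic scoring rule \cite{Br50}, brought into proof systems by Azar and Micali \cite{AM12}.

The paper is organized as follows. Section \ref{s:set} introduces the equation, the schemes and the model of computation. Section \ref{s:dd} presents the parallel algorithm. Section \ref{s:low} proves the lower bound, and Section \ref{s:ext} extends it to Dirichlet problems, controllable dynamics and the computation of policies.

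\section{The discrete Bellman equation}\label{s:set}

Let $\TT^d=\R^d/\Z^d$, $Q=[-1,1]^d$, and let $\cA$ be a finite set of controls. Given the \emph{dynamics} $f:\TT^d\times\cA\to Q$, the \emph{running cost} $l:\TT^d\times\cA\to\R$ and a rational \emph{discount} $\lambda>0$, we consider
\begin{equation}\label{hj}
\lambda v(x)=\min_{a\in\cA}\{l(x,a)+f(x,a)\cdot Dv(x)\},\qquad x\in\TT^d .
\end{equation}
The bound $f\in Q$ is a choice of the unit of time. Functions on $\TT^d$ are identified with periodic functions, and $|\cdot|$ is the $\ell^1$ norm. We use the following hypotheses on the data.
\begin{itemize}
\item[\bf(H1)] \emph{Regularity.} $f$ and $l$ are Lipschitz in $x$, with constants $L_f$ and $L_l$, and $\lambda>L_f$.
\item[\bf(H2)] \emph{Computability.} At points with $k$ binary digits, $f$ and $l$ can be evaluated within $2^{-k}$ in time polynomial in $k$.
\end{itemize}
Under (H1) the viscosity solution $v$ is the value function of the infinite horizon control problem, and it is Lipschitz with constant $L_l/(\lambda-L_f)$ \cite{BCD97}.

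Let $h=2^{-k}$, $G_h=h\Z^d/\Z^d$ and $N=h^{-d}$. For a finite stencil $\Xi\subset\Z^d$, independent of $h$, the discrete equation is
\begin{equation}\label{scheme}
\lambda V_h(x)=\min_{a\in\cA}\Big\{l(x,a)+\sum_{\xi\in\Xi}r^h_\xi(f(x,a))\,\frac{V_h(x+h\xi)-V_h(x)}{h}\Big\},\qquad x\in G_h .
\end{equation}
\begin{itemize}
\item[\bf(H3)] \emph{Monotonicity and consistency.} For small $h$ we have $r^h_\xi\ge0$ and $r^h_\xi=r_\xi+O(h)$ uniformly on $Q$, where the $r_\xi$ are Lipschitz and $\sum_\xi r_\xi(p)\,\xi=p$ for all $p\in Q$.
\end{itemize}

\begin{example}\label{ex}
The \emph{upwind} scheme has $r^h_{\pm e_i}(p)=\max(\pm p_i,0)$. The \emph{Lax--Friedrichs} scheme has $r^h_{\pm e_i}(p)=(1\pm p_i)/2$. The \emph{semi-Lagrangian} scheme $V_h(x)=\min_a\{hl+(1-\lambda h)\,\mathbb I[V_h](x+hf)\}$, with multilinear interpolation $\mathbb I$, has $r^h_\xi(p)=(1-\lambda h)\prod_i\max(1-|p_i-\xi_i|,0)$. The first and the third are the model schemes of \cite{F14}.
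\end{example}

Equation \eqref{scheme} has a unique solution, with the following standard representation \cite{KD01}. Given a predictable control $a(\cdot)$, let $X$ start at $x$ and jump by $h\xi$ with intensity $r^h_\xi(f(X,a))/h$. Then
\begin{equation}\label{rep}
V_h(x)=\min_{a(\cdot)}\E\int_0^\infty e^{-\lambda s}\,l(X(s),a(s))\,ds .
\end{equation}
Indeed, Dynkin's formula gives ``$\le$'' for each control, and equality for a minimizing feedback.

The next estimate is classical \cite{CL84,So85}. We recall its proof in our setting.

\begin{proposition}\label{p:err}
Under (H1) and (H3), $\max_{G_h}|V_h-v|\le C\sqrt h$.
\end{proposition}
\begin{proof}
Let $(x,y)\in h\Z^d\times\R^d$ maximize $V_h(x)-v(y)-\|x-y\|_2^2/(2\sqrt h)$, and put $p=(x-y)/\sqrt h$. Since $v$ is Lipschitz, $|p|\le C$. By maximality, $V_h(x+h\xi)-V_h(x)\le h\,p\cdot\xi+Ch^{3/2}$, so (H3) gives
\[
\lambda V_h(x)\le\min_a\{l(x,a)+f(x,a)\cdot p\}+C\sqrt h .
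\]
As $v$ is a supersolution, $\lambda v(y)\ge\min_a\{l(y,a)+f(y,a)\cdot p\}$. Hence $\max(V_h-v)\le V_h(x)-v(y)\le C\sqrt h$. The other inequality is symmetric.
\end{proof}

We fix the equation and the scheme, and let $h\to0$.

\begin{definition}
A procedure is \emph{fully parallel} if one deterministic program performs it for all $h$, in $(\log N)^{O(1)}$ bit steps, with $N^{O(1)}$ processors and cells of shared memory.
\end{definition}

Communication is free in this model, which makes a lower bound stronger. We use two known facts. A rational linear system of bit size $N^{O(1)}$ can be solved by a fully parallel procedure \cite{Cs76}. Each output bit of a fully parallel procedure can be computed sequentially with $(\log N)^{O(1)}$ bits of memory \cite{Bo77}.

As usual, $\PSPACE$ and $\EXP$ are the classes of languages decidable, on words of length $n$, with memory $n^{O(1)}$ and in time $2^{n^{O(1)}}$ respectively. The inclusion $\PSPACE\subseteq\EXP$ is conjectured to be strict.

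\section{Domain decomposition down to the discretization error}\label{s:dd}

We cover the domain by overlapping boxes $x+tQ$, on a hierarchy of sizes $t$. Each box stores the cost of going from its centre to each of its points in time $t$. This table does not depend on the unknown solution, so all the boxes of one level can be treated at once.

Assume (H1) and fix a rational $K\ge L_l/(\lambda-L_f)$. With $\dot y=f(y,a)$ and $y(0)=x$, set
\[
S_tu(x)=\inf_{a(\cdot)}\Big\{\int_0^te^{-\lambda s}l(y,a)\,ds+e^{-\lambda t}u(y(t))\Big\},\qquad
c_t(x,z)=S_t\big[K|\cdot-x-z|\big](x).
\]
The end point is penalized rather than prescribed, so no controllability is needed. Let $\Pi_t$ be the coordinatewise projection onto $tQ$.

\begin{proposition}\label{p:ker}
For $0<t\le1$ the following hold.
\begin{enumerate}
\item If $u$ is $K$-Lipschitz, so is $S_tu$, and $S_tu(x)=\min_{z\in tQ}\{c_t(x,z)+e^{-\lambda t}u(x+z)\}$.
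\item $c_{2t}(x,z)=\min_{\zeta\in tQ}\{c_t(x,\zeta)+e^{-\lambda t}c_t(x+\zeta,z-\zeta)\}$.
\item $c_t(x,z)=c_t(x,\Pi_tz)+e^{-\lambda t}K|z-\Pi_tz|$.
\item $|c_t(x,z)-c_t(x',z')|\le\lambda Kt\,|x-x'|+K|z-z'|$.
\item For $p\in Q$, $c_t(x,tp)=t\Lambda(x,p)+O(t^2)$, where
\[
\Lambda(x,p)=\min_{\pi}\Big\{\sum_a\pi_al(x,a)+K\Big|\sum_a\pi_af(x,a)-p\Big|\Big\}
\]
and $\pi$ ranges over the probability vectors on $\cA$.
\end{enumerate}
\end{proposition}
\begin{proof}
Two trajectories with the same control satisfy $|y(s)-y'(s)|\le e^{L_fs}|x-x'|$. Hence $S_tu$ has Lipschitz constant at most $L_l\int_0^te^{(L_f-\lambda)s}ds+Ke^{(L_f-\lambda)t}\le K$. Since $y(t)\in x+tQ$, we have $u(y(t))=\min_{z\in tQ}\{K|y(t)-x-z|+u(x+z)\}$, and 1 follows. Statement 2 is 1 applied to $u=S_t[K|\cdot-x-z|]$, together with $S_{2t}=S_tS_t$. Statement 3 holds because $|\zeta-z|=|\zeta-\Pi_tz|+|\Pi_tz-z|$ for $\zeta\in tQ$.

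For 4, the running costs of the two trajectories differ by at most $L_lt|x-x'|$, and their displacements by at most $(e^{L_ft}-1)|x-x'|$. Now use $e^{-\lambda t}(e^{L_ft}-1)\le L_ft$ and $L_l+KL_f\le\lambda K$. For 5, let $\pi_a$ be the fraction of time during which $a$ is used. Every $\pi$ occurs, and freezing the coefficients and dropping the discount produces an error $O(t^2)$.
\end{proof}

The factor $t$ in statement 4 allows us to use the same coarse grid of centres on all levels. Let $\epsilon=2^{-m}$ be the largest power of two not exceeding $\sqrt h/k$, and put $Q_\epsilon=Q\cap\epsilon\Z^d$ and $t_j=2^j\epsilon$. Write $[x]$ for a nearest point of $G_\epsilon$. The algorithm is given in Table \ref{alg}.

\begin{table}[ht]
\hrule\medskip
\centerline{\sc Multilevel Decomposition (MD)}
\medskip\hrule
\begin{enumerate}
\item[1)] \emph{(Smallest boxes)} For all $x\in G_\epsilon$ and $p\in Q_\epsilon$, set $C_0(x,t_0p)=t_0\Lambda(x,p)$.
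\item[2)] \emph{(Merging)} For $j=0,\dots,m-1$, with $t=t_j$, and for all $x\in G_\epsilon$ and $z\in2tQ_\epsilon$, set
\begin{multline*}
C_{j+1}(x,z)=\min_{\zeta\in tQ_\epsilon}\big\{C_j(x,\zeta)+e^{-\lambda t}C_j([x+\zeta],\Pi_t(z-\zeta))\\
+e^{-2\lambda t}K|z-\zeta-\Pi_t(z-\zeta)|\big\}.
\end{multline*}
\item[3)] \emph{(Coarse problem)} Starting from $U=0$, repeat $\lceil m/\lambda\rceil$ times, for all $x\in G_\epsilon$,
\[
U(x)\leftarrow\min_{z\in Q_\epsilon}\{C_m(x,z)+e^{-\lambda}U(x+z)\}.
\]
\end{enumerate}
Output: $U([x])$ for $x\in G_h$.
\medskip\hrule
\caption{Pseudo-code of MD. All numbers are computed within $O(\epsilon^2)$.}\label{alg}
\end{table}

\begin{theorem}\label{t:up}
Assume (H1) and (H3). In any dimension, the output of MD is within $C\sqrt h$ of $V_h$ and of $v$. The algorithm uses $O(N^{3/2}\log^{3d+1}N)$ arithmetic operations and evaluations of the data, arranged in $O(\log^2N)$ parallel steps. Under (H2) it is fully parallel.
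\end{theorem}
\begin{proof}
Let $E_j$ be the largest error $|C_j-c_{t_j}|$ in the $j$th table. Step 2 is the formula given by statements 2 and 3 of Proposition \ref{p:ker}, except that $\zeta$ is restricted to a grid of spacing $\epsilon t_j$ and $x+\zeta$ is rounded. Note that $\Pi_t(z-\zeta)\in tQ_\epsilon$. By statement 4, both changes cost $O(\epsilon t_j)$. Thus $E_{j+1}\le2E_j+C\epsilon t_j$. Statement 5 gives $E_0\le C\epsilon t_0$, and so $E_j\le C(j+1)\epsilon t_j$.

Since $t_m=1$ and $v=S_1v$, statements 1 and 4 show that the map in step 3 moves $v|_{G_\epsilon}$ by $O(m\epsilon)$. This map is a contraction of factor $e^{-\lambda}$. The output is therefore within $O(m\epsilon)=O(\sqrt h)$ of $v$, and by Proposition \ref{p:err} also of $V_h$.

Each value of $\Lambda$ is a linear program of fixed size. Each of the $O(m)$ passes in steps 2 and 3 has $O(\epsilon^{-3d})$ operations, and its minima take $O(m)$ parallel steps. Finally $m=O(\log N)$, and all numbers have $O(m)$ digits.
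\end{proof}

\begin{remark}\label{r:v}
With $\epsilon$ a higher power of $h$, the same algorithm computes $v$ within any fixed power of $h$ and remains fully parallel. We show next that, unless $\PSPACE=\EXP$, this fails for $V_h$.
\end{remark}

\section{Limits of parallel performance}\label{s:low}

\begin{theorem}\label{t:low}
Let $d\ge3$ and $\cA=\{-1,1\}$. There are $C^\infty$ data $f,l$ on $\TT^d$, satisfying (H2), with the following property. For every rational $\lambda>0$, every scheme satisfying (H3) and every $\theta>1/2$, the problem
\begin{center}
given $k$ in unary and $x\in G_h$, $h=2^{-k}$, compute $V_h(x)$ within $h^\theta$
\end{center}
is $\EXP$-hard. More precisely, each language in $\EXP$ can be decided in polynomial time from two such values.
\end{theorem}

The data do not depend on $\lambda$, on the scheme or on $\theta$. For $\lambda>L_f$ they also satisfy the hypotheses of Theorem \ref{t:up}.

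\begin{corollary}\label{c:it}
Assume $\PSPACE\ne\EXP$. Consider the equation of Theorem \ref{t:low}, a scheme satisfying (H3), and $\theta>1/2$.
\begin{enumerate}
\item No fully parallel procedure, and no sequential algorithm with $(\log N)^{O(1)}$ bits of working memory, computes $V_h$ within $h^\theta$ for all small $h$.
\item Let an iterative method have a fully parallel initialization and a fully parallel iteration step. Then its iterates $V^i$ satisfy no estimate $\|V^i-V_h\|_\infty\le C\gamma^i+h^\theta$ with $C$ and $\gamma<1$ independent of $h$.
\end{enumerate}
\end{corollary}
\begin{proof}
Since $\log_2N=dk$, either algorithm in 1 would solve the problem of Theorem \ref{t:low} in polynomial space. In 2, performing $O(\log N)$ iterations would contradict 1 for any exponent in $(1/2,\theta)$.
\end{proof}

\begin{remark}
For the schemes of Example \ref{ex}, with coefficients rounded to $O(\log N)$ digits, the following are fully parallel:
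\begin{itemize}
\item a step of Howard's algorithm on the whole grid, on a family of subdomains, or on their interfaces;
\item simultaneous nonlinear solves on subdomains with $(\log N)^{O(1)}$ nodes, which are small linear programs;
\item a multigrid V-cycle with local transfers, a bounded number of Jacobi sweeps per level and a coarsest grid of bounded size.
\end{itemize}
So, if $\PSPACE\ne\EXP$, no program composed of polylogarithmically many such steps reaches accuracy $h^\theta$. The complexity assumption is also necessary for the statement on memory. For these schemes value iteration reaches accuracy $h^\theta$ in time $N^{O(1)}$, so polylogarithmic memory would suffice if $\PSPACE=\EXP$.
\end{remark}

The rest of the section proves Theorem \ref{t:low}. We fix an $\EXP$-complete language $\cL\subset\{0,1\}^*$. Throughout, $w$ is a word and $n$ is its length.

\subsection{A verification game}

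In each round of the following game a player receives an integer challenge $j$ and sends a message $g$. The construction is the sum-check argument of \cite{LFKN,FL93,GKR}. We give the proof because we need the entire memory of the verifier to be part of the state.

\begin{proposition}\label{p:game}
From $w$ one can compute in polynomial time integers $T\ge2^n$ and $W\geq2$, written in binary, with the following properties. Put $[W]=\{0,\dots,W-1\}$ and $J=T^6$. There is a map
\[
\nxt(t,u,j,g)\in[W],\qquad 0\le t<T,\quad u,g\in[W],\quad j\in\Z,\ |j|\le J,
\]
computable in time polynomial in $n$ given $w$. At each time $t\le T$ the states $u\in[W]$ are divided into \emph{good} and \emph{bad} ones, in such a way that:
\begin{enumerate}
\item At time $0$, the state $1$ is bad, and the state $0$ is good if and only if $w\in\cL$.
\item If $u$ is good at time $t<T$, then for every $j$ there is $g$ such that $\nxt(t,u,j,g)$ is good at time $t+1$.
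\item If $u$ is bad at time $t<T$, there is a set $E_t(u)$ of at most $T$ integers, empty if $t=0$, such that $\nxt(t,u,j,g)$ is bad at time $t+1$ for all $j\notin E_t(u)$ and all $g$.
\item Goodness at time $T$ is decidable in polynomial time.
\end{enumerate}
\end{proposition}
\begin{proof}
Write a one-tape machine for $\cL$ as a cellular automaton with a fixed alphabet $\Sigma$,
\[
A_{i+1}(y)=\Phi(A_i(y-1),A_i(y),A_i(y+1)),\qquad y\in\Z/2^m\Z\simeq\{0,1\}^m .
\]
Here $m\ge n+|\Sigma|+2$ is polynomial in $n$, and $w\in\cL$ if and only if $A_{2^m}(0)$ is a distinguished symbol $\mathrm{acc}$. Put $I=2^m(3m+1)$ and $T=I+1$.

Let $\F$ be the field $\F_2[X]/(X^{2\cdot3^b}+X^{3^b}+1)$ (see \cite{vL99}), with $b$ minimal such that $|\F|>2J+1$. Embed $\Sigma$ and the challenges in $\F$ by binary expansion, the blank symbol being $0$. Interpolate $\Phi$ by a polynomial of degree less than $|\Sigma|$ in each variable, and let $\hat A_i:\F^m\to\F$ be the multilinear extension of $A_i$. Since $A_0$ has at most $n+1$ nonzero entries, $\hat A_0$ can be evaluated in polynomial time.

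Let $\mathrm{Eq}$ and $\mathrm{Su}$ be the multilinear extensions of the predicates $y'=y$ and $y'=y+1$. The first is a product of $m$ explicit factors. The second is a sum of $m+1$ such products, one for each length of the carry. We have
\begin{equation}\label{sum}
\hat A_{i+1}(\zeta)=\sum_{y^-,y,y^+\in\{0,1\}^m}\mathrm{Eq}(\zeta,y)\,\mathrm{Su}(y^-,y)\,\mathrm{Su}(y,y^+)\,\Phi\big(\hat A_i(y^-),\hat A_i(y),\hat A_i(y^+)\big),
\end{equation}
because both sides are multilinear in $\zeta$ and agree on $\{0,1\}^m$.

List $\hat A_{i+1}$, then the $3m$ polynomials obtained by freeing the summation variables of \eqref{sum} one at a time, then $\hat A_i$, and so on. This gives polynomials $F_0=\hat A_{2^m},F_1,\dots,F_I=\hat A_0$. For each $t<I$ and each point $\zeta$,
\begin{equation}\label{red}
F_t(\zeta)=\Psi_{t,\zeta}(F_{t+1}\circ\gamma_{t,\zeta}),\qquad\deg(F_{t+1}\circ\gamma_{t,\zeta})\le2m,
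\end{equation}
with a curve $\gamma_{t,\zeta}$ and a functional $\Psi_{t,\zeta}$ computable in polynomial time. Indeed, when a variable is freed, we take $\gamma_{t,\zeta}(j)=(\zeta,j)$ and $\Psi_{t,\zeta}(g)=g(0)+g(1)$; the degree is at most $|\Sigma|+2$. When all variables are free, we take the quadratic curve through $y^-,y,y^+$ at three fixed parameters, and $\Psi_{t,\zeta}$ evaluates the summand of \eqref{sum} from the three corresponding values.

A state at time $t\in\{1,\dots,I\}$ is a pair $(\zeta,g)$, with $g$ a univariate polynomial of degree at most $2m$. It is good if $g=F_t\circ\gamma_{t-1,\zeta}$. Together with a challenge $j$, it produces the \emph{claim} $F_t(\zeta')=c$, where $\zeta'=\gamma_{t-1,\zeta}(j)$ and $c=g(j)$. At time $0$, the state $0$ produces the claim $F_0(0)=\mathrm{acc}$ for every $j$, and is good if this claim is true. Pairs and messages are coded by integers in $[W]\setminus\{0,1\}$, with $\log W$ polynomial in $n$. All other states, including $1$, are bad and lead to $1$. Invalid messages also lead to $1$.

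For $t<I$, a message is a polynomial $g'$ of degree at most $2m$. The next state is $(\zeta',g')$ if $\Psi_{t,\zeta'}(g')=c$, and $1$ otherwise. For $t=I$ the claim is checked directly. The next state is $0$ if it is true and $1$ otherwise, and $0$ is the only good state at time $T$.

A good state produces only true claims. A bad pair produces a true claim for at most $2m\le T$ challenges. By \eqref{red}, a true claim allows a good next state and a false claim does not. This proves 1--4.
\end{proof}

\subsection{The data}

Fix $\alpha=1/\sqrt2$. For $|x_1|<1/2$ we use the coordinates $x_1$, $x_2$ and $z=x_3-\alpha x_1\pmod 1$. The first is a clock, the second is steered by the controller, and the third stores the state of the game. Nothing depends on $x_4,\dots,x_d$.

Let $\chi:\R\to[0,1]$ be a polynomial time computable $C^\infty$ function, equal to $1$ on $[-\frac18,\frac18]$ and to $0$ outside $(-\frac14,\frac14)$, with $\int\chi=\frac38$. The usual construction from $e^{-1/s}$ gives one.

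\paragraph{Scales.} For the word $w$, let $\tau$ be the largest power of two not exceeding $(TW)^{-100}$, and set
\begin{equation}\label{scales}
\begin{gathered}
\ell_2=\tau^n,\qquad\ell_3=\ell_2^n,\qquad\kappa=\ell_3^n,\qquad h_w=\kappa^n,\\
\Delta=\sqrt{h_w}/T^5,\qquad R=\ell_3/\Delta,\qquad P=8TJR,\qquad\mu=\kappa/P .
\end{gathered}
\end{equation}
The logarithms of these numbers are polynomially bounded in $n$. We only use words with $n\ge n_0$, for a large constant $n_0$ independent of the scheme and of $\lambda$. Then $R\ge4J$ and
\begin{equation}\label{mu}
\mu=\frac{\kappa\sqrt{h_w}}{8T^{12}\ell_3}\ \ge\ h_w^{1/2+1/n}.
\end{equation}

\paragraph{Rounds.} Round $t$, $0\le t<T$, starts at $s_t=t/T^2$. It opens with three \emph{windows} $[s_t+i\tau,s_t+(i+1)\tau]$, $i=0,1,2$, which serve to \emph{choose}, to \emph{pay} and to \emph{move}. In the remaining, much longer, part of the round the noise accumulates. The function
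\[
b_{t,i}(s)=\frac{8}{3\tau}\,\chi\Big(\frac{s-s_t}{\tau}-i-\frac12\Big)
\]
has integral $1$ and is supported in the middle half of its window.

\paragraph{Lanes and slots.} Let $z_w=4^{-n-1}\iota$, where $\iota$ is the integer with binary expansion $1w$. The state $u$ is represented by the \emph{lane} $z=z_w+u\ell_3$. The deviation from this lane, in units of $\Delta$, is
\[
y_u(z)=(z-z_w-u\ell_3)/\Delta .
\]
For $e\in\Z$, the \emph{slot} $e$ is centred at $x_2=2e\ell_2$ and carries a label $(u_e,j_e,g_e)$. There are $W^2(2J+1)\le1/(2\tau)$ possible labels. We list them lexicographically, repeat the last one to fill a period of $1/(2\tau)$ slots, and extend periodically. Put $u'_{t,e}=\nxt(t,u_e,j_e,g_e)$ and
\begin{equation}\label{score}
q_{t,e}(y)=j_e^2-2j_ey+\pi_{t,e}=(j_e-y)^2-y^2+\pi_{t,e},
\end{equation}
where $\pi_{t,e}=T^2$ if $t=T-1$ and $u'_{t,e}$ is bad at time $T$, and $\pi_{t,e}=0$ otherwise.

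Formula \eqref{score} is the key to the construction. It is affine in $y$, so it can be part of a smooth cost even though $\Delta$ is tiny. On the other hand, minimizing it over $j_e$ locates $y$ to within one unit.

\paragraph{Coefficients.} Define
\begin{align*}
q_t(x_2,z)&=\sum_{u\in[W]}\chi\Big(\frac{y_u(z)}{R}\Big)\Big[P+\sum_{e:\,u_e=u}\chi\Big(\frac{x_2}{\ell_2}-2e\Big)\big(q_{t,e}(y_u(z))-P\big)\Big],\\
\phi_2^w&=\frac{\ell_2}{\tau}\sum_tb_{t,0}(x_1),\qquad\qquad l^w=\mu\sum_tb_{t,1}(x_1)\,q_t(x_2,z),\\
\phi_3^w&=\ell_3\sum_tb_{t,2}(x_1)\sum_e(u'_{t,e}-u_e)\,\chi\Big(\frac{x_2/\ell_2-2e}{4}\Big).
\end{align*}
In each sum the cutoffs have disjoint supports, up to their boundaries. For $|y|\le R/4$ we have $|q_{t,e}(y)|\le JR$, and therefore
\begin{equation}\label{crude}
-JR\le q_t\le P .
\end{equation}
Let $\chi_w(z)=\chi(4^{n+2}(z-z_w))$. These functions have disjoint supports for different words. With $p_0=e_1+\alpha e_3$, and $x_1$ taken in $[-\frac12,\frac12]$, the data of Theorem \ref{t:low} are
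\begin{equation}\label{data}
f(x,a)=\chi(x_1)\,p_0+\sum_w\chi_w(z)\big(a\,\phi_2^w\,e_2+\phi_3^w\,e_3\big),\qquad l(x)=\sum_w\chi_w(z)\,l^w .
\end{equation}

\begin{proposition}\label{p:smooth}
The data \eqref{data} are $C^\infty$ on $\TT^d$ and satisfy (H2). Moreover $f\in Q$, $|l|\le1$ and $|\phi_2^w|,|\phi_3^w|\le\tau$. The sums over $w$ vanish unless $0<x_1<1/20$.
\end{proposition}
\begin{proof}
The terms of the word $w$ vanish unless $0<x_1<1/T$, and their period $\ell_2/\tau$ in $x_2$ divides $1$. So they are smooth on the torus.

As a function of $y/R$, the quotient $q_{t,e}(y)/P$ is affine with coefficients at most $1$ in absolute value. Hence $q_t/P$, as a function of $(x_2/\ell_2,z/\ell_3)$, has derivatives of each order bounded independently of $w$. The $C^r$ norms of $\chi_w\phi_2^w$, $\chi_w\phi_3^w$ and $\chi_wl^w$ are thus at most a constant $C_r$ times
\[
\ell_2\,\tau^{-2-r},\qquad W\ell_3\,\tau^{-1}\ell_2^{-r},\qquad\kappa\,\tau^{-1}\ell_3^{-r}
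\]
respectively. By \eqref{scales}, all three are at most $\tau^{n-r-2}$ when $n\ge r+2$. Since the supports are disjoint, the series converge in every $C^r$. The case $r=0$ gives the stated bounds.

For an evaluation within $2^{-k}$, words longer than $k$ can be ignored, and $z$ can be rounded to $k+O(1)$ digits. The only relevant word, round, window, slot and lane are then read from the coordinates. What remains is polynomial time by Proposition \ref{p:game}.
\end{proof}

\subsection{The noise of the scheme}

Fix $\lambda$ and a scheme satisfying (H3). From now on $h=h_w$ and $n$ is large. Constants may depend on $\lambda$ and on the scheme, but not on $w$ or on the control.

The numerical viscosity across the lanes is
\[
\sigma^2=\sum_\xi r_\xi(p_0)\,(\xi_3-\alpha\xi_1)^2 .
\]
By consistency, some $\xi$ with $\xi_1\ne0$ has $r_\xi(p_0)>0$. Since $\alpha$ is irrational, $\sigma>0$. This is why one equation serves for all schemes. Put $\nu=\sigma^2T^{10}$.

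For $u\in\{0,1\}$ let $x^u=(z_w+u\ell_3)e_3$, which is a node of $G_h$. Start the chain of \eqref{rep} at $x^u$ with an arbitrary control, and lift it to $\R^d$. By (H3),
\begin{equation}\label{mart}
X(s)=x^u+\int_0^sf(X,a)\,ds'+M(s)+O(hs),
\end{equation}
where $M$ is the martingale of compensated jumps. The jumps have size $O(h)$ and total intensity $O(1/h)$. Set
\[
Z=X_3-\alpha X_1,\qquad Y=(M_3-\alpha M_1)/\Delta,\qquad Y_t=Y(s_t),\qquad\eta=T\sqrt h=J\Delta .
\]
By \eqref{scales}, $\eta$ is smaller than any fixed power of $\kappa$ for large $n$. Let $\cG$ be the event that
\begin{equation}\label{good}
\begin{aligned}
&\max_i|M_i(s)|\le\eta\ \text{ and }\ |Y(s)|\le J&&\text{for all }s\le T,\\
&|Y(s)-Y_t|\le T^6\sqrt\tau&&\text{for all }t<T,\ s\in[s_t,s_t+3\tau].
\end{aligned}
\end{equation}

\begin{proposition}\label{p:noise}
For every control the following hold.
\begin{enumerate}
\item $\PP(\cG^c)=O(Te^{-\sqrt T})$, which is smaller than any fixed power of $h$ for large $n$.
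\item On $\cG$, we have $|X_1(s)-s|\le2\eta$ and $\chi_w(Z(s))=1$ for $s\le\frac1{10}$. For $\frac1{10}\le s\le T$ we have $X_1(s)\in[\frac1{20},\frac13]$.
\item $\E[Y_t^2\,\one_\cG]=\nu s_t+O(1)$ for $t<T$.
\item Let $1\le t<T$, and let $j$ be a random variable known at time $s_t-1/(2T^2)$. Then $\PP(|Y_t-j|\le T)=O(T^{-3})$.
\end{enumerate}
\end{proposition}
\begin{proof}
1. Let $M'$ be one of the $M_i$, or $M_3-\alpha M_1$. For $|\rho|\le1/h$, the bound $e^x-1-x\le Cx^2$ on bounded sets shows that $\exp(\rho M'(s)-C\rho^2hs)$ is a supermartingale. On an interval of length $H\ge h$ take $\rho=\pm(hH)^{-1/2}$. By the maximal inequality, $M'$ moves from its initial value by more than $\sqrt{ThH}$ with probability $O(e^{-\sqrt T})$. Apply this with $H=T$ and with $H=3\tau$, and take a union bound. The last assertion holds because $T\ge2^n$, while $\log(1/h)$ is polynomial in $n$. Taking $H=1$, we also obtain $\E Y_t^4=O(T^{20})$.

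2. On $\cG$ the process $X_1$ stays within $2\eta$ of the nondecreasing function $\int_0^sf_1\,ds'$. This function has slope $1$ until it reaches $\frac18-2\eta$. It cannot pass $\frac14+2\eta$, because $f_1=0$ for $x_1\in[\frac14,\frac34]$. This proves the statements on $X_1$. As long as $\chi_w(Z)=1$, we have $|f_3-\alpha f_1|=|\phi_3^w|\le\tau$. So \eqref{mart} keeps $Z$ within $\tau$ of $z_w$ up to time $\frac1{10}$, well inside the set where $\chi_w=1$.

3. The predictable quadratic variation of $Y$ has density
\begin{equation}\label{qv}
T^{10}\sum_\xi r^h_\xi(f(X,a))\,(\xi_3-\alpha\xi_1)^2=\nu+O\big(T^{10}(\tau+\one_{\cG^c})\big),\qquad s\le\tfrac1{10},
\end{equation}
since $f(X,a)=p_0+O(\tau)$ on $\cG$. Hence $\E Y_t^2=\nu s_t+O(1)$. The contribution of $\cG^c$ is $O(1)$, by the Cauchy--Schwarz inequality and the fourth moment bound.

4. For $s\le s_t$ let $\omega(s)=T^2+\nu(s_t-s)$ and
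\[
\psi(s,y)=T\,\omega(s)^{-1/2}\exp\big(-y^2/(2\omega(s))\big).
\]
Then $\psi_s+\frac\nu2\psi_{yy}=0$, and $\psi_{yy}$, $\psi_{yyy}$ are bounded by an absolute constant. The jumps of $Y$ have size $O(T^5\sqrt h)$. By Dynkin's formula, Taylor's formula and \eqref{qv}, the expectation of $\psi(s,Y(s)-j)$ changes between the times $s_t-1/(2T^2)$ and $s_t$ by
\[
O\big(T^{10}(\tau+T^5\sqrt h+\PP(\cG^c))\big)=O(T^{-3}).
\]
At the first time, $\psi\le\sqrt2\,T^{-3}/\sigma$ everywhere. At the second, $\psi\ge e^{-1/2}$ for $|y|\le T$.
\end{proof}

Statement 3 says that the controller has essentially no influence on the term $-y^2$ in \eqref{score}. Statement 4 says that it cannot predict the next challenge.

\subsection{The discrete value}

Put $\beta_t=e^{-\lambda s_t}$, $\beta=\beta_{T-1}$ and $\Gamma=\sum_{t<T}\beta_t\nu s_t$. Note that $\beta\le\beta_t\le1$, and that $\beta\to1$ as $n\to\infty$.

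\begin{proposition}\label{p:val}
For $u\in\{0,1\}$,
\[
V_h(x^u)/\mu=-\Gamma+\beta T^2\,\one\{u\text{ is bad at time }0\}+O(T).
\]
\end{proposition}
\begin{proof}
For a given control, let
\[
D=\frac1\mu\int_0^Te^{-\lambda s}l(X(s))\,ds+\sum_{t<T}\beta_tY_t^2 .
\]
Since $|l|\le1$ and $\mu\ge h$, the event $\cG^c$ and the times $s>T$ contribute $o(\mu)$ to \eqref{rep}. By Proposition \ref{p:noise}.3,
\begin{equation}\label{VD}
V_h(x^u)/\mu=-\Gamma+\inf_{a(\cdot)}\E[D\,\one_\cG]+O(T).
\end{equation}

\emph{Step 1: reading a play from a trajectory.} Set $u_0=u$. Given $u_t$, call round $t$ \emph{legal} if $X_2(s_t+\tau)$ is within $\ell_2/3$ of the centre of a slot $e$ with $u_e=u_t$. In that case put $j_t=j_e$, $\pi_t=\pi_{t,e}$ and $u_{t+1}=u'_{t,e}$. The play stops at the first illegal round.

In Steps 1 and 2 we work on $\cG$. By Proposition \ref{p:noise}.2, only the terms of the word $w$ act on the trajectory before time $T$. Moreover $b_{t,i}(X_1(s))$ vanishes when $s$ is outside the corresponding window, and
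\begin{equation}\label{clock}
\int_0^T|b_{t,i}(X_1(s))-b_{t,i}(s)|\,ds=O(\eta/\tau).
\end{equation}
During the paying and moving windows $f_2=0$, so $X_2$ varies by $O(\eta)=o(\ell_2)$.

In the moving window of a legal round, $X_2$ is therefore within $\ell_2/2$ of the centre of its slot, where the cutoff in $\phi_3^w$ equals $1$. The drift moves $Z$ by $\ell_3(u_{t+1}-u_t)+O(W\ell_3\eta/\tau)$. The sum of these errors over all rounds and of the error term in \eqref{mart}, divided by $\Delta$, is
\[
O(TWJ\ell_3/\tau+T^5\sqrt h)=O(\tau).
\]
By \eqref{good}, if all rounds before $t$ are legal, then
\begin{equation}\label{track}
|y_{u_t}(Z(s))-Y_t|\le2T^6\sqrt\tau\quad\text{in the paying window of round }t .
\end{equation}
In particular $|y_{u_t}(Z(s))|\le J+1\le R/8$, so the cutoff of the lane $u_t$ in $q_t$ equals $1$.

\emph{Step 2: the cost of a play.} The contribution of round $t$ to the first term of $D$ is the integral of $q_t(X_2,Z)$ against the nonnegative weight $e^{-\lambda s}b_{t,1}(X_1(s))$. By \eqref{clock}, this weight has mass $\beta_t+O(\tau)$.

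In the paying window of the first illegal round, if there is one, $q_t=P$. This round contributes at least $P/2$, and by \eqref{crude} each other round contributes at least $-2JR$. Hence
\begin{equation}\label{illegal}
D\ge P/2-2TJR\ge T^2\quad\text{if some round is illegal.}
\end{equation}

In a legal round with slot $e$ we have $q_t\ge q_{t,e}(y_{u_t}(Z))$, with equality while $X_2$ is within $\ell_2/8$ of the centre. By \eqref{score} and \eqref{track},
\[
q_{t,e}(y_{u_t}(Z))=(j_t-Y_t)^2-Y_t^2+\pi_t+O(T^{12}\sqrt\tau),
\]
and this quantity is $O(T^{12})$. Since $T^{13}\sqrt\tau=o(1)$,
\begin{equation}\label{legal}
D\ge\sum_{t<T}\beta_t(j_t-Y_t)^2+\beta T^2\,\one\{u_T\text{ is bad}\}-o(1)\quad\text{if all rounds are legal.}
\end{equation}
Equality holds up to $o(1)$ if $X_2$ stays within $\ell_2/8$ of the centre in every paying window.

\emph{Step 3: upper bound.} Use the following control. At time $s_t$, let $j$ be an integer of $[-J,J]$ nearest to $Y_t$. If $u_t$ is good, choose $g$ by Proposition \ref{p:game}.2; otherwise take $g=0$. Some slot with label $(u_t,j,g)$ has its centre $\bar x$ within $\ell_2/\tau$ of $X_2(s_t)$. In the choosing window use $a=1$ and then $a=-1$, with the switching time fixed at time $s_t$ so that
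\[
\frac{\ell_2}{\tau}\int a(s)\,b_{t,0}(s)\,ds=\bar x-X_2(s_t).
\]
At all other times, and after an illegal round, use $a=1$.

On $\cG$, \eqref{mart} and \eqref{clock} give $X_2=\bar x+O(\eta)$ throughout the paying window. So all rounds are legal and \eqref{legal} is an equality up to $o(1)$. Also $|j_t-Y_t|\le\frac12$, and $u_T$ is good if $u$ is. Thus $D\le T+\beta T^2\one\{u\text{ is bad}\}$ on $\cG$.

\emph{Step 4: lower bound.} Consider any control. By \eqref{illegal} and \eqref{legal}, $D\ge-1$ on $\cG$, which is enough when $u$ is good.

Let $u$ be bad. Call the trajectory \emph{lucky} if, for some $t<T$, the state $u_t$ is defined and bad and $Y_t$ is within $T$ of $E_t(u_t)$. This set is empty for $t=0$. For $t\ge1$ it has at most $T$ elements, and it is known at time $s_{t-1}+\tau<s_t-1/(2T^2)$. By Proposition \ref{p:noise}.4, the trajectory is lucky with probability $O(T\cdot T\cdot T^{-3})=O(1/T)$.

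Take a trajectory in $\cG$ that is not lucky. If some round is illegal, or if $u_T$ is bad, then $D\ge\beta T^2-1$. Otherwise there is $t$ with $u_t$ bad and $u_{t+1}$ good. By Proposition \ref{p:game}.3, $j_t\in E_t(u_t)$. Hence $|j_t-Y_t|>T$, and \eqref{legal} again gives $D\ge\beta T^2-1$. It follows that $\E[D\one_\cG]\ge\beta T^2-O(T)$.

Inserting Steps 3 and 4 in \eqref{VD} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:low}]
The data \eqref{data} are smooth and satisfy (H2) by Proposition \ref{p:smooth}. Given $w$, we compute $h=h_w$ and the nodes $x^0,x^1$ in polynomial time. By Propositions \ref{p:game}.1 and \ref{p:val},
\[
\frac{V_h(x^1)-V_h(x^0)}{\mu}=\begin{cases}\beta T^2+O(T)&\text{if }w\in\cL,\\ O(T)&\text{if }w\notin\cL.\end{cases}
\]
By \eqref{mu}, $h^\theta\le\mu$ as soon as $1/n\le\theta-\frac12$. So, apart from finitely many words, we decide whether $w\in\cL$ by taking the two values within $h^\theta$ and comparing their difference with $\mu T^2/2$. The remaining words are stored in a table. Since $\cL$ is $\EXP$-complete, the theorem follows.
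\end{proof}

\section{Extensions and Special Cases}\label{s:ext}

We show that the lower bound depends neither on periodicity nor on a lack of controllability, and that it also applies to policies.

\subsection{Dirichlet problems}
Consider \eqref{scheme} on $\Omega=(-1,1)^d$, with the data \eqref{data} and with uniformly bounded values prescribed at the nodes outside $\Omega$. This is an exit time problem, as in \cite{F14}. By \eqref{mart} and Proposition \ref{p:noise}.2, on $\cG$ the chain does not leave $\Omega$ before time $T$, whatever the control. The values at $x^0$ and $x^1$ therefore differ from the periodic ones by $O(Te^{-\sqrt T}+e^{-\lambda T})=o(\mu)$. Theorem \ref{t:low} and Corollary \ref{c:it} hold for this problem as well.

\subsection{Controllable dynamics}
Add to \eqref{data} $2d$ controls with velocities $\pm e_i$ and running cost $2$. The Hamiltonian becomes coercive and the data remain smooth.

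\begin{proposition}
For the schemes of Example \ref{ex} and all sufficiently large $\lambda$, the added controls do not change $V_h$. Hence the hardness statement of Theorem \ref{t:low} holds for the enlarged problem.
\end{proposition}
\begin{proof}
Let $V_h$ solve the problem with two controls. Let $hK_h=V_h(x')-V_h(x)$ be the largest difference between neighbouring nodes. Use the optimal control of $x$ in the equations at both $x$ and $x'$, and subtract. By maximality, $V_h(x'+h\xi)-V_h(x')\le V_h(x+h\xi)-V_h(x)$. The rates at the two nodes differ by at most $Ch$, with $C$ independent of $\lambda$. Hence $\lambda K_h\le L_l+CK_h$, so $K_h$ is small, uniformly in $h$, when $\lambda$ is large.

For an added control, the expression in braces in \eqref{scheme} is then at least $2-CK_h\ge1\ge\lambda V_h$. So $V_h$ also solves the enlarged equation.
\end{proof}

\subsection{Policies}
One may ask only for a feedback whose discrete cost is within $h^\theta$ of $V_h$ at every node. For the schemes of Example \ref{ex}, the cost of a given feedback is obtained within any power of $h$ by one fully parallel linear solve. By Corollary \ref{c:it}, if $\theta>1/2$ and $\PSPACE\ne\EXP$, no fully parallel procedure finds such a feedback for the data \eqref{data}. This applies in particular to the optimal policy returned by Howard's algorithm.

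\section{Conclusions}

Under (H1)--(H3), a discrete Bellman equation can be solved in polylogarithmic parallel time down to the order $h^{1/2}$ of its worst-case discretization error. In dimension at least three, and unless $\PSPACE=\EXP$, no higher order can be guaranteed, even for $C^\infty$ data. Below the scale $\sqrt h$, the scheme contains a stochastic control problem that is absent from the differential equation. A general fully parallel solver should therefore be analysed against the viscosity solution, and stopped at the discretization error.

The lower bound is a worst-case statement along a sequence of very fine meshes. It does not exclude polynomial speed-ups, the gains measured in \cite{F14}, or superlinear convergence on a fixed grid. We leave open the case $d=2$, where our construction lacks a coordinate, and the cases of analytic data and of uniformly convex Hamiltonians.

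\end{document}
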